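# A SHORT PROOF OF THE FRAME THEOREM FOR WEIGHTED ANALYTIC CENTERS OF LINEAR MATRIX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider finitely many strict linear matrix inequalities in $\mathbb{R}^n$ whose feasible region $\mathcal{R}$ is nonempty and bounded, and let $\mathcal{W}$ be their region of weighted analytic centers. Jibrin and Swift proved that at each boundary point of $\mathcal{W}$ lying in $\mathcal{R}$, some $n$ or fewer of the barrier gradients are positively linearly dependent. We give a short, self-contained proof of this theorem. We take a nonnegative dependence with the fewest terms and ask whether one $n\times n$ matrix is singular. The proof needs no theorem of the alternative, no separating hyperplane and no facts about convex hulls.

*Key words and phrases:* Linear matrix inequalities, Weighted analytic center, Frame, Positive linear dependence.

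*Mathematics Subject Classification.* 90C22, 15A39, 90C29.

## 1. INTRODUCTION

Weighted analytic centers arise in interior point methods, where they generalize the points of the central path. Pressman and Jibrin [5] studied them for linear matrix inequalities (LMIs) and found that, unlike the case of linear inequalities, they need not form a convex set. Jibrin and Swift [4] then described the boundary of this set and used the description to compute it. The present paper gives a simpler proof of their main theorem.

Let $A_i^{(j)}$ be real symmetric matrices whose size depends only on $j$, and consider the system

$$A^{(j)}(x):=A_0^{(j)}+\sum_{i=1}^n x_iA_i^{(j)}\succ 0,\qquad j=1,\dots,q, \tag{1.1}$$

where $\succ 0$ means positive definite. Its solutions form an open convex set $\mathcal{R}\subseteq\mathbb{R}^n$, the *feasible region*. Our only standing hypothesis is the one made in [4].

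**Assumption 1.** The set $\mathcal{R}$ is bounded and not empty.

Inequalities between vectors are understood entrywise. For $\omega\in\mathbb{R}^q$ with $\omega>0$, the *weighted analytic center* $x_{ac}(\omega)$ is the point of $\mathcal{R}$ that minimizes

$$\phi_\omega(x):=-\sum_{j=1}^q\omega_j\log\det A^{(j)}(x).$$

We write $\mathcal{W}=\{x_{ac}(\omega):\omega>0\}$. A point of $\mathcal{R}$ is a *frame point* if some $n$ or fewer of the gradients $\nabla\log\det A^{(j)}$ are positively linearly dependent there. Theorem 5.8 of [4] states that, under Assumption 1, every point of $\partial\mathcal{W}\cap\mathcal{R}$ is a frame point.

The proof in [4], which is the only one we know in the literature, first places a positively dependent family of gradients in a hyperplane. Boundary points in $\mathcal{W}$ are handled by an interior point criterion based on properties of convex hulls (Theorem 2.6 there). Boundary points outside $\mathcal{W}$ require a compactness argument, Gordan's theorem, two applications of Stiemke's theorem and a minimal index set (Theorems 5.3 and 5.4). A second minimality argument then reduces the family to size at most $n$ (Lemma 5.6).

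There are closely related results in multiobjective optimization. For convex objectives on an $n$-dimensional space, Ward [6] showed earlier that boundary points of the efficient set are efficient for at most $n$ of the objectives. Gebken, Peitz and Dellnitz [2] obtained a result of this kind for the "edge" of a Pareto critical set, defined through tangent cones, under smoothness and nondegeneracy hypotheses. Those statements concern sets other than $\mathcal{W}$, and we do not use them.

Our proof reduces the number of terms first, after which no hyperplane is needed and all boundary points are treated alike. Its ingredients are classical. The compactness step is the one in [4, Theorem 5.3]. The reduction step comes from the standard proof of Carathéodory's theorem [3], as does [4, Lemma 5.6]. The last step is the observation, familiar in linear programming [1], that positive basic variables stay positive under small changes in the data. Our contribution is to show that these three steps, each carried out in full below, are enough.

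## 2. BACKGROUND

Following [4], we call

$$\mathbf{F}^{(j)}(x):=\frac{\nabla\det A^{(j)}(x)}{\det A^{(j)}(x)},\qquad x\in\mathcal{R},$$

the $j$th *boundary force*, and we let $M(x)$ be the $n\times q$ matrix with columns $\mathbf{F}^{(1)}(x),\dots,\mathbf{F}^{(q)}(x)$. Its entries are rational functions whose denominators are positive on $\mathcal{R}$, so $M$ is continuous on $\mathcal{R}$.

Vectors are *positively linearly dependent* if some nonempty combination of them, with all coefficients positive, is zero. Thus $x\in\mathcal{R}$ is a frame point exactly when $M(x)\omega=0$ for some nonzero $\omega\ge0$ with at most $n$ positive entries.

The next lemma is the usual first-order description of $\mathcal{W}$ (see [4], [5]). We include the proof for completeness.

**Lemma 2.1.** *Under Assumption 1, the center $x_{ac}(\omega)$ exists and is unique for every $\omega>0$, and*

$$\mathcal{W}=\{x\in\mathcal{R}: M(x)\omega=0\text{ for some }\omega>0\}. \tag{2.1}$$

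*Proof.* Fix $x\in\mathcal{R}$ and a nonzero $s\in\mathbb{R}^n$. Let $\lambda_{j1},\lambda_{j2},\dots$ be the eigenvalues of the symmetric matrix $A^{(j)}(x)^{-1/2}\big(\sum_i s_iA_i^{(j)}\big)A^{(j)}(x)^{-1/2}$. Then $x+ts\in\mathcal{R}$ exactly when all the numbers $1+t\lambda_{jk}$ are positive, and in that case

$$\phi_\omega(x+ts)=\phi_\omega(x)-\sum_{j,k}\omega_j\log(1+t\lambda_{jk}).$$

Some $\lambda_{jk}$ is nonzero because $\mathcal{R}$ is bounded, so $\phi_\omega$ is strictly convex. The determinants are bounded on $\mathcal{R}$, and at each point of $\partial\mathcal{R}$ one of them vanishes, so $\phi_\omega$ tends to $+\infty$ at $\partial\mathcal{R}$. Hence $\phi_\omega$ has a unique minimizer, which is the only zero of $\nabla\phi_\omega(x)=-M(x)\omega$ in $\mathcal{R}$. □

## 3. AN EXAMPLE OF A REGION OF WEIGHTED ANALYTIC CENTERS

The following example is an $n$-dimensional version of [4, Example 3.3]. It plays no part in the proof, but we use it afterwards to show what the theorem contains.

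**Example 3.1.** Choose $c_1,\dots,c_q\in\mathbb{R}^n$ and $r>\max_{i,j}\|c_i-c_j\|$, and put

$$A^{(j)}(x)=\begin{bmatrix} r^2&(x-c_j)^T\\ x-c_j& I\end{bmatrix},\qquad j=1,\dots,q.$$

Then $\mathcal{R}$ is the intersection of the open balls of radius $r$ about the points $c_j$, and it contains their convex hull. The forces are

$$\mathbf{F}^{(j)}(x)=\frac{2(c_j-x)}{r^2-\|x-c_j\|^2}.$$

By (2.1), $\mathcal{W}$ consists of the convex combinations of $c_1,\dots,c_q$ with all coefficients positive. The frame points are the convex combinations of at most $n$ of the $c_j$.

## 4. THE FEASIBLE BOUNDARY POINTS OF $\mathcal{W}$

We now prove the main theorem. The boundary $\partial\mathcal{W}$ is taken in $\mathbb{R}^n$, and no relation between $q$ and $n$ is assumed.

**Theorem 4.1** (Jibrin and Swift [4, Theorem 5.8]). *Under Assumption 1, each $x^*\in\partial\mathcal{W}\cap\mathcal{R}$ is a frame point: some $n$ or fewer of the forces $\mathbf{F}^{(j)}(x^*)$ are positively linearly dependent.*

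*Proof.* Call $\omega\in\mathbb{R}^q$ *balanced* if $\omega\ge0$, $\omega\ne0$ and $M(x^*)\omega=0$. Balanced vectors exist. Indeed, by (2.1) there are points $x^k\to x^*$ and unit vectors $\omega^k>0$ with $M(x^k)\omega^k=0$, and any cluster point of the $\omega^k$ is balanced.

Take a balanced $\omega$ with the fewest positive entries, and suppose that it has more than $n$. Renumber the constraints so that $\omega_1,\dots,\omega_{n+1}>0$, and split after the first $n$ indices:

$$\omega=(u,v),\qquad M(x)=\big[\,B(x)\ \ N(x)\,\big].$$

Thus $B(x)$ is square, $u>0$, $v\ge0$ and $v\ne0$.

*Suppose $B(x^*)$ is singular.* Choose $a$ in its kernel with at least one positive entry, and let $t=\min\{u_i/a_i:a_i>0\}$. Then $u-ta$ is nonnegative and has a zero entry. So $(u-ta,\,v)$ is balanced and has fewer positive entries than $\omega$, a contradiction.

*Suppose $B(x^*)$ is invertible.* Then $T(x)=-B(x)^{-1}N(x)$ is defined and continuous near $x^*$, and $T(x^*)v=u>0$. Increase the entries of $v$ slightly to obtain $v'>0$ with $T(x^*)v'>0$. For every $x$ near $x^*$, the vector $(T(x)v',\,v')$ is then positive and lies in the kernel of $M(x)$. By (2.1), $\mathcal{W}$ contains a neighborhood of $x^*$, which contradicts $x^*\in\partial\mathcal{W}$.

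Hence $\omega$ has at most $n$ positive entries. □

**Remark 4.2.** The number $n$ cannot be lowered. In Example 3.1, let $c_1,\dots,c_{n+1}$ be the vertices of an $n$-simplex, so that $\mathcal{W}$ is its interior. The barycenter of a facet lies in $\partial\mathcal{W}\cap\mathcal{R}$. It is not a convex combination of fewer than $n$ vertices, so $n$ forces are needed there.

**Remark 4.3.** Theorem 4.1 contains Carathéodory's theorem. In Example 3.1, let $c_1,\dots,c_q$ be arbitrary points of a hyperplane. Then $\mathcal{W}$ has empty interior and is dense in their convex hull, so the whole hull lies in $\partial\mathcal{W}\cap\mathcal{R}$. The theorem now says that each point of the hull is a convex combination of at most $n$ of the $c_j$, which is Carathéodory's theorem in dimension $n-1$. Any proof of Theorem 4.1 therefore proves that result as well. Ours adds only one limit and one continuity argument to its standard proof.

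**Remark 4.4.** The LMIs enter only through (2.1) and the continuity of $M$. Let $M$ be any continuous $n\times q$ matrix function on an open set $\mathcal{R}\subseteq\mathbb{R}^n$, define $\mathcal{W}$ by (2.1), and put

$$\mathcal{C}=\{x\in\mathcal{R}:M(x)\omega=0\text{ for some nonzero }\omega\ge0\}.$$

If $\mathcal{W}\subseteq\mathcal{S}\subseteq\mathcal{C}$, then every point of $\partial\mathcal{S}\cap\mathcal{R}$ is a frame point. The same proof applies, since its first paragraph needs only $\omega^k\ge0$, and an interior point of $\mathcal{W}$ is interior to $\mathcal{S}$. When the columns of $M$ are the gradients of $C^1$ objectives, $\mathcal{C}$ is their Pareto critical set. Each point of $\partial\mathcal{C}\cap\mathcal{R}$ is therefore Pareto critical for at most $n$ of the objectives. This statement concerns the topological boundary, and it does not replace the finer results on edges in [2].

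## 5. CONCLUSION

We have reproved the frame theorem of [4] under its original hypothesis that the feasible region is nonempty and bounded. The proof rests on one alternative. Given a nonnegative dependence among the forces with more than $n$ terms, pick any $n$ of those terms. If their forces are linearly dependent, a term can be removed. If they are independent, their weights can be adjusted to restore the balance, with all weights positive, at every nearby point. The second outcome is impossible on the boundary of $\mathcal{W}$.
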